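# Nonparametric Regression on Heavy-Tailed Renewal Designs with Unrecorded Sample Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of Hölder smoothness $\alpha\ge2$ is observed in Gaussian noise at the arrival times of a renewal process of known rate $n$. Only the ordered responses are recorded. The interarrival times have a Pareto-type density with known tail index $\gamma\in(1,2)$, and hence infinite variance. Over a full Hölder ball, treating the data as equispaced is shown to give the minimax exponent. When flat stretches are excluded by a quantitative condition on the derivative, the responses can be used to relocate the sample points. This improves the rate by a power of $n$ whenever $\alpha>(\gamma-1)/(2-\gamma)$. For $6/5\le\gamma<2$, the minimax squared error over such a class, in probability, is $n^{-r+o(1)}$ with
$$r=\min\Big\{\frac{2\alpha}{2\alpha+1},\ \gamma-1+\frac{(2-\gamma)\alpha}{2\alpha+1},\ \frac{3\gamma-2}{\gamma+2}\Big\}.$$

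*MSC2020:* Primary 62G08; secondary 62G20, 60K05.
*Key words and phrases.* Nonparametric regression, renewal process, heavy tails, thresholding, minimax rate, Hölder class.

## 1 Introduction

Consider the regression model
$$y_i=f(S_i)+\sigma\varepsilon_i,\qquad S_i=(\xi_1+\cdots+\xi_i)/n,\qquad i=1,\dots,N.\tag{1}$$
The $\xi_i$ are iid and positive with mean one, and $N$ is the number of arrivals $S_i$ in $[0,1]$. The $\varepsilon_i$ are iid standard normal variables, independent of the $\xi_i$, and $\sigma>0$ is fixed.

A simple way to estimate $f$ is to discard the $S_i$ and smooth the responses as if they were equispaced. Cai and Brown (1999) showed that, for uniform designs, wavelet thresholding applied in this way comes within a logarithmic factor of the classical rate $n^{-2\alpha/(2\alpha+1)}$. Chicken (2003) removed the logarithm by block thresholding, for uniform and Poisson designs. Chicken (n.d.) extended the method to renewal designs with $\operatorname{var}\xi_i<\infty$, and left open whether his conditions are necessary. For sensors that do not know their own position, Kumar (2015) obtained error $O(1/n)$ for bandlimited $f$ and bounded $\xi_i$. All of these methods place a response according to its index alone.

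This paper asks whether the values of the responses can say where they were taken. The question arises once the variance condition fails. The displacement of $S_i$ from $i/n$ is then caused mainly by a few long gaps, and a gap of length $t$ at $x$ leaves a jump of about $f'(x)t$ in the responses. Since $f$ is smooth, such a jump can only be due to the design.

Let $\gamma\in(1,2)$ be the tail index of $\xi_i$, and let $\alpha\ge2$. The equispaced treatment has squared error $n^{-r_0+o(1)}$ in probability, where
$$r_0=\min\Big\{\frac{2\alpha}{2\alpha+1},\ \frac{2(\gamma-1)}{\gamma}\Big\}.\tag{2}$$
This exponent is shown to be optimal over a Hölder ball, because gaps that fall where $f$ is constant cannot be seen. For functions without flat stretches, including those whose critical points are nondegenerate, an estimator is given that reads the gaps from the data. It improves on (2) whenever $r_0$ is below the classical exponent. For $\gamma\ge6/5$ it attains
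$$r=\min\Big\{\frac{2\alpha}{2\alpha+1},\ \gamma-1+\frac{(2-\gamma)\alpha}{2\alpha+1},\ \frac{3\gamma-2}{\gamma+2}\Big\},\tag{3}$$
and a matching lower bound is proved. The optimal exponent for $\gamma<6/5$ is not determined here.

Several ingredients have precedents. Locating jumps by large wavelet coefficients goes back to Wang (1995). Differencing block means is the pre-averaging of Jacod et al. (2009). Peng (2001) corrected a truncated mean using the form of the tail. Jacod and Todorov (2014) cancelled a bias due to stable jumps by combining characteristic functions at several arguments, and the threshold rule below adapts that idea. It is also known that the drift of a stable process, unlike that of Brownian motion, can be estimated on a fixed interval; see Masuda (2020). Bull (2014) estimated a smooth time change of a noisy Lévy process. In (1) the roles are reversed: the signal is smooth and the time change jumps.

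The assumptions are set out in Section 2. Section 3 describes the estimator and states the theorems, and Section 4 compares the rates. Proofs are in Section 5.

## 2 Designs and function spaces

The data are $(y_1,\dots,y_N)$. The following condition is assumed throughout.

**(H)** For some $1<\gamma<2$ and $c_0>0$, the law of $\xi_1$ has, on a half-line, a density $c_0x^{-1-\gamma}(1+O(1/x))$.

Pareto and Lomax laws with mean one are examples. The estimator uses $n$ and $\gamma$ but nothing else about this law. The lower bounds hold even if the law is completely known.

Let $\alpha\ge2$ and $q=\lceil\alpha\rceil$. For a function on $\mathbb R$, let $\|f\|_{C^\alpha}$ be the largest of the supremum norms of $f,\dots,f^{(q-1)}$ and the Hölder constant of order $\alpha-q+1$ of $f^{(q-1)}$. The class $\Lambda^\alpha(M)$ consists of the restrictions to $[0,1]$ of functions with $\|f\|_{C^\alpha}\le M$. The subclass $\Lambda^\alpha(M,K)$ is defined by
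$$\operatorname{Leb}\{x\in[0,1]:|f'(x)|\le t\}\le Kt\qquad\text{for all }t>0.\tag{4}$$
Condition (4) holds if $|f'|\ge1/K$. It also holds, for some $K$, for every $C^2$ function whose critical points are nondegenerate.

Errors are measured on $[0,1]$ and in probability. Expected squared error is less informative under (H), since with probability of order $n^{1-\gamma}$ a single gap covers a fixed fraction of the interval.

A class $\mathcal C$ is said to have *minimax exponent* $r$ if two statements hold for every $\eta>0$. First, some estimator satisfies
$$\sup_{f\in\mathcal C}P\big(\|\hat f-f\|_\infty^2>n^{-r+\eta}\big)\to0 .$$
Second,
$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{f\in\mathcal C}P\big(\|\hat f-f\|_2^2>n^{-r-\eta}\big)\ge1/2 .$$
The exponent therefore applies to both the $L^2$ and the uniform norm.

## 3 The estimator

Set
$$\omega=n^{1/\gamma-1},\qquad d=\min\Big\{\frac{\alpha}{2\alpha+1},\frac{\gamma}{\gamma+2}\Big\},\qquad \delta=n^{-d},\qquad k=\lceil\delta^{-2}\rceil,\qquad h=k/n .$$
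Here $\omega$ is the order of the displacement $S_i-i/n$, and $1/3<d<1/2$. Fix $0<\eta<3d-1$ and an integer $J\ge4/\eta$, and put
$$\lambda=\delta n^{\eta},\qquad \theta=h+\lambda/h .$$
Note that $\theta\to0$.

Block $b\ge0$ consists of the indices $bk+1,\dots,(b+1)k$. There are $B=\lfloor N/k\rfloor$ complete blocks. Let $\bar y_b$ and $z_b$ be the means of the $y_i$ and of the $S_i$ over block $b$, and let $\Delta_b=\bar y_{b+1}-\bar y_b$. Up to scaling, the $\Delta_b$ are Haar coefficients at a single resolution level. They will be used to estimate the unobserved $z_b$.

**The threshold rule.** Gaps are positive, so ordinary thresholding of the jumps they cause has a bias that accumulates along the interval. The following rule cancels this bias. Let
$$\mathcal P=\{i+j\gamma:\ i=0,\dots,2J,\ \ j=0,\dots,J\}.$$
Choose $c_1,\dots,c_{|\mathcal P|}$ so that
$$\sum_l c_l2^{lp}=\begin{cases}1,&p=1,\\0,&p\in\mathcal P\setminus\{1\}.\end{cases}\tag{5}$$
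This is a Vandermonde system in the distinct nodes $2^p$, so it has a solution. Define
$$\chi(x)=\sum_lc_l\sin(2^lx),\qquad T_\lambda(x)=x-\lambda\chi(x/\lambda).$$
The function $\chi$ is bounded and Lipschitz. Taylor's formula and (5) give $|T_\lambda(x)|\le C\lambda|x/\lambda|^J$. Thus $T_\lambda$ nearly removes values well below $\lambda$, and changes no value by more than $C\lambda$.

**Predicting the increments.** For $j=0,\dots,2J$, let $G_j$ be the set of $q$ consecutive integers starting at $2+j(q+1)$. Let $b_0=(2J+1)(q+1)$. For $b\ge b_0$, interpolate $l\mapsto\Delta_{b-l}$ on $G_j$ by a polynomial of degree less than $q$, and let $p_b^{(j)}$ be its value at $l=0$. Let $p_b$ be the median of $p_b^{(0)},\dots,p_b^{(2J)}$. For $b<b_0$, put $p_b=0$. Then $p_b$ uses only blocks before $b$, and $p_b/h$ estimates the local slope.

**Relocating the blocks.** Let $a_b=h/p_b$ if $|p_b|>\theta h$, and $a_b=0$ otherwise. Define
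$$\hat z_0=\frac{k+1}{2n},\qquad \hat z_{b+1}=\hat z_b+h+a_b\,T_\lambda(\Delta_b-p_b).\tag{6}$$
Each thresholded jump is divided by the slope and added to the running position. The recursion takes $O(N)$ operations. Setting every $a_b$ to zero gives the equispaced treatment.

**Estimating the function.** Put $t_i=(i-(k+1)/2)/n$ and $\mathcal Ag(z)=k^{-1}\sum_{i=1}^kg(z+t_i)$. Let $\hat f$ minimize, to within $1/n$,
$$\max_{b<B}|\bar y_b-\mathcal Ag(\hat z_b)|\qquad\text{over }\ \|g\|_{C^\alpha}\le M .\tag{7}$$
If $B=0$, put $\hat f=0$.

**Theorem 1** *Assume (H) and $\alpha\ge2$, and let*
$$\mathcal E_n=\delta+\omega^{\gamma/2}\delta^{1-\gamma/2}+\omega(n\delta^3)^{1/\gamma}+\omega^2 .$$
*With probability tending to one, uniformly over $f\in\Lambda^\alpha(M,K)$,*
$$\max_{b<B}|\hat z_b-z_b|+\|\hat f-f\|_\infty\le n^{2\eta}\mathcal E_n .$$
*If $\alpha>(\gamma-1)/(2-\gamma)$, then $\mathcal E_n=O(\omega n^{-c})$ for some $c>0$. If $\gamma\ge6/5$, then $\mathcal E_n\le4n^{-r/2}$.*

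The design is therefore recovered along with the function. For $\gamma\ge6/5$, the exponent obtained for $f$ cannot be improved.

**Theorem 2** *Assume (H) with $6/5\le\gamma<2$. Let $\alpha\ge2$ and $K\ge2$, and let $M$ exceed a constant depending only on $\alpha$. Then $\Lambda^\alpha(M,K)$ has the minimax exponent $r$ in (3). The same is true of its subclass on which $f'\ge1/2$.*

Condition (4) cannot simply be dropped.

**Theorem 3** *Assume (H), $\alpha\ge2$ and $M>0$. Then $\Lambda^\alpha(M)$ has the minimax exponent $r_0$ in (2). It is attained by (7) with all $a_b=0$.*

Knowledge of $\alpha$ within a bounded range $[2,A]$ is not needed, by the method of Lepski (1990). Take a fine finite grid $2=\alpha_1<\dots<\alpha_m=A$, and compute the corresponding estimators $\hat f_j$ with radius $2M$. Select the largest $j$ such that $\|\hat f_j-\hat f_i\|_\infty\le2n^{2\eta}\mathcal E_n(\alpha_i)$ for all $i<j$. Since $\mathcal E_n$ is nonincreasing in $\alpha$, Theorem 1 and the triangle inequality bound the resulting error by $3n^{2\eta}\mathcal E_n(\alpha_i)$ for every $\alpha_i\le\alpha$, with probability tending to one.

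## 4 Comparison of the rates

The rate has a simple reading. Gaps much longer than $\delta$ can be measured from the responses, and shorter ones cannot. The total length of the shorter ones has variance of order
$$n\,E\big[(\xi_1/n)^2\wedge\delta^2\big]\asymp\omega^\gamma\delta^{2-\gamma}.$$
This truncated variance takes over the role that the full variance plays in Chicken (n.d.). There are three regimes.

1. If $\alpha\le(\gamma-1)/(2-\gamma)$, both $r$ and $r_0$ equal the classical exponent. Finite variance is thus not necessary for that exponent to hold in probability.
2. If $(\gamma-1)/(2-\gamma)<\alpha<\gamma/(2-\gamma)$, the middle term of (3) applies. Short gaps are confused with the roughness of $f$.
3. If $\alpha\ge\gamma/(2-\gamma)$, the last term applies. Short gaps are too crowded to be separated in the noise, and further smoothness does not help.

| $\gamma$ | $\alpha$ | classical | equispaced, $r_0$ | relocated, $r$ |
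|---|---|---|---|---|
| 1.20 | 2 | 0.800 | 0.333 | 0.500 |
| 1.50 | 2 | 0.800 | 0.667 | 0.700 |
| 1.50 | 5 | 0.909 | 0.667 | 0.714 |
| 1.75 | 2 | 0.800 | 0.800 | 0.800 |
| 1.75 | 5 | 0.909 | 0.857 | 0.864 |

Table 1: Exponents of the squared error. These are asymptotic values, and no finite-sample comparison is claimed.

The loss from the equispaced treatment is not confined to a worst case. By the stable functional limit theorem (Whitt (2002)), $\omega^{-1}(S_{\lceil Nt\rceil}-t)$ converges in law in $L^2[0,1]$ to $Z(t)-tZ(1)$, where $Z$ is a $\gamma$-stable Lévy process. If $\bar y$ is the mean of all the responses, it follows that
$$\omega^{-1}\Big(\bar y-\int_0^1f\Big)\Rightarrow-\int_0^1\Big(f(t)-\int_0^1f\Big)\,dZ(t).$$
Hence any estimator with $\int_0^1\hat f=\bar y$ has error at least of order $\omega$ at every nonconstant $f$. This covers Kumar's Fourier estimator, and periodic wavelet thresholding of the response sequence with the coarse coefficients retained.

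Some restriction on $\gamma$ is needed in Theorem 2, although $6/5$ is chosen for convenience. The longest gap has length of order $\omega$ and can hide a bump of squared norm of order $\omega^{2\alpha+1}$. For fixed $\alpha$, this exceeds $n^{-r}$ when $\gamma$ is close to one.

## 5 Proofs

### 5.1 Preliminaries

Constants $C,c$ may depend on $\alpha,M,K,\sigma,\eta,J$ and the law of $\xi_1$. All $O_P$ bounds are uniform in $f$, "with high probability" means with probability tending to one uniformly in $f$, and $n$ is large. Extend $f$ to $\mathbb R$, and define $y_i$ and the block quantities for all indices. The definition of $d$ gives
$$k^{-1/2}\le\delta,\qquad h^\alpha\le C\delta,\qquad \omega h\le\omega h^{1/\gamma}\le C\delta .\tag{8}$$

**Lemma 1** *For all $m\ge1$ and $t>0$,*
$$P\Big(\max_{i\le m}|S_i-i/n|>t\Big)\le C\,\frac mn\Big(\frac\omega t\Big)^\gamma .$$
*Also, $\log Ee^{it(\xi_1-1)}=c_0\Gamma(-\gamma)(-it)^\gamma+O(t^2)$ as $t\to0$.*

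*Proof:* With $x=nt$, the first bound is $Cmx^{-\gamma}$, so $mx^{-\gamma}$ may be assumed small. The probability that some $\xi_i$ with $i\le m$ exceeds $x$ is at most $Cmx^{-\gamma}$. Replacing $\xi_i$ by $\xi_i1\{\xi_i\le x\}$ changes the mean of each partial sum by at most $Cmx^{1-\gamma}\le x/2$. The new variables have variance at most $Cx^{2-\gamma}$, and Kolmogorov's inequality completes the bound.

By (H), the law of $\xi_1$ differs from $c_0x^{-1-\gamma}dx$ on $(0,\infty)$ by a signed measure whose total variation integrates $x^2$. Therefore
$$E(e^{it\xi_1}-1-it\xi_1)=c_0\int_0^\infty(e^{itx}-1-itx)x^{-1-\gamma}dx+O(t^2).$$
The integral equals $\Gamma(-\gamma)(-it)^\gamma$. Taking logarithms gives the second claim. ∎

The next lemma shows that $T_\lambda$ is almost unbiased on the fluctuations of the design, and reproduces them up to a truncated variance.

**Lemma 2** *Let $L=n^{-1}\sum_{j=1}^{2k}w_j(\xi_j-1)$, with constants $|w_j|\le2M$. Let $\zeta\sim N(0,2\sigma^2/k)$ be independent of $L$, let $|\beta|\le\delta n^{\eta/2}$, and put $Z=\beta+\zeta+L$. Then*
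$$|E\,T_\lambda(Z)|\le C\lambda h^2,\qquad E(T_\lambda(Z)-L)^2\le C\,E(L^2\wedge\lambda^2)+C\lambda^2n^{-4}.$$

*Proof:* For each of the finitely many frequencies $t=2^l$, Lemma 1 gives
$$Ee^{itZ/\lambda}=\exp\Big(\frac{i\beta}{\lambda}t+\mu t^\gamma-\frac{\sigma^2}{k\lambda^2}t^2\Big)\Big(1+O\Big(\frac{k}{n^2\lambda^2}\Big)\Big).$$
Here $\mu$ does not depend on $t$, and $|\mu|\le Ck(n\lambda)^{-\gamma}\le C(\delta/\lambda)^\gamma$ by (8). All three coefficients in the exponent are $O(n^{-\eta/2})$, and $k/(n\lambda)^2\le h^2$.

Expand the exponential to degree $J-1$. The remainder is $O(n^{-\eta J/2})=O(h^2)$. The expansion is a linear combination of powers $t^p$ with $p\in\mathcal P$. Since $\gamma>1$, the only term with $p=1$ is $i\beta t/\lambda$. By (5),
$$E\chi(Z/\lambda)=\operatorname{Im}\sum_lc_lEe^{i2^lZ/\lambda}=\beta/\lambda+O(h^2).$$
As $EZ=\beta$, the first bound follows.

For the second, write
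$$T_\lambda(Z)-L=T_\lambda(\beta+\zeta)-\lambda\big[\chi(Z/\lambda)-\chi((\beta+\zeta)/\lambda)\big].$$
The last term is at most $C(|L|\wedge\lambda)$ in absolute value. The first has second moment at most $C\lambda^2E|(\beta+\zeta)/\lambda|^{2J}\le C\lambda^2n^{-\eta J}$. ∎

Let $\mathcal F_b$ be generated by $(\xi_i,\varepsilon_i)_{i\le bk}$, and put
$$x_b=S_{bk},\qquad e_{b,i}=S_{bk+i}-x_b-i/n,\qquad D_b=\max_{i\le2k}|e_{b,i}|,\qquad D^*=\max_{i\le3n}|S_i-i/n| .$$
The variable $D_b$ is independent of $\mathcal F_b$. By Lemma 1,
$$P(D_b>t)\le Ch(\omega/t)^\gamma,\qquad D^*=O_P(\omega).\tag{9}$$
In particular, $N<2n$ and $B\le\bar B:=\lceil2/h\rceil$ with high probability.

Let $H_i=-1/k$ for $i\le k$ and $H_i=1/k$ for $k<i\le2k$, and define $m(x)=\sum_{i=1}^{2k}H_if(x+i/n)$. Then
$$\|m\|_{C^\alpha}\le2M,\qquad \|m'\|_\infty\le Mh,\qquad m(x)/h=f'(x)+O(h).$$
Taylor's formula gives
$$\Delta_b=m(x_b)+\zeta_b+L_b+Q_b,\qquad L_b=\sum_iH_if'(x_b+i/n)e_{b,i},\qquad |Q_b|\le MD_b^2,\tag{10}$$
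where $\zeta_b=\sigma\sum_iH_i\varepsilon_{bk+i}$. Given $\mathcal F_b$, the pair $(L_b,\zeta_b)$ has the form in Lemma 2.

**Lemma 3** *With high probability, $|p_b-m(x_b)|\le\delta n^{\eta/2}$ for all $b_0\le b\le\bar B$.*

*Proof:* For $l\in G_j$ we have $m(x_{b-l})=m(x_b-lh)+O(hD^*)$. Interpolation on $G_j$ has bounded coefficients and reproduces the Taylor polynomial of $m$ at $x_b$. Hence, by (10),
$$|p_b^{(j)}-m(x_b)|\le C\Big(h^\alpha+hD^*+\max_{i\le\bar B}|\zeta_i|+\max_{l\in G_j}D_{b-l}\Big).$$
By (8) and (9), the first three terms are at most $\delta n^{\eta/3}$ with high probability. The fourth exceeds $\delta n^{\eta/3}$ with probability at most $Cn^{-\eta/3}$.

For fixed $b$, the fourth terms involve disjoint blocks for different $j$, and so are independent. The probability that $J+1$ of them exceed $\delta n^{\eta/3}$ is at most $Cn^{-\eta(J+1)/3}\le C/n$. Otherwise a majority of the predictions, and therefore their median, are within $C\delta n^{\eta/3}$ of $m(x_b)$. A union bound over $b\le\bar B=o(n)$ finishes the proof. ∎

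### 5.2 Theorem 1

Let $I_b$ be the indicator of the $\mathcal F_b$-measurable event
$$b_0\le b\le\bar B,\qquad x_b\le1,\qquad |p_b-m(x_b)|\le\delta n^{\eta/2}.$$
By Lemma 3, with high probability $I_b=1$ for all $b_0\le b\le B-2$.

Put $s_b=|f'(x_b)|\vee\theta$. When $I_b=1$, we have $p_b/h=f'(x_b)+O(\theta)$. If $a_b\ne0$, this gives $s_b\le C|p_b|/h$. If $a_b=0$, it gives $s_b\le C\theta$. In both cases, for $i\le2k$,
$$|a_b|\le C/s_b,\qquad |a_bf'(x_b+i/n)-1|\le C\theta/s_b,\qquad |L_b|\le Cs_bD_b .\tag{11}$$

Condition (4) controls how often $s_b$ is small. Divide $[0,1]$ into equal cells of length between $h/2$ and $h$. The steps $x_{b+1}-x_b$ are iid and exceed $h/2$ with probability at least $1/2$, so each cell contains a bounded expected number of the $x_b$. A cell that meets $\{|f'|\le t\}$ lies in $\{|f'|\le t+Mh\}$. For $t\ge\theta$, there are therefore at most $Ct/h$ such cells. Summing over dyadic values of $t$ yields
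$$h\,E\sum_bI_bs_b^{-u}\le\begin{cases}C,&0\le u<1,\\ C\log n,&u=1,\\ C\theta^{1-u},&u>1,\end{cases}\tag{12}$$
where $C$ may depend on $u$.

Now $z_{b+1}-z_b=h+U_b$, with $U_b=\sum_iH_ie_{b,i}$. Put $Z_b=m(x_b)-p_b+\zeta_b+L_b$. By (6) and (10), the increment of $\hat z_b-z_b$ is $A_b^{(1)}+A_b^{(2)}+A_b^{(3)}$, where
$$A_b^{(1)}=a_b[T_\lambda(Z_b+Q_b)-T_\lambda(Z_b)],\qquad A_b^{(2)}=a_bL_b-U_b,\qquad A_b^{(3)}=a_b[T_\lambda(Z_b)-L_b].$$
The initial error and the first $b_0$ increments are $O_P(\delta)$, by (8) and (9). It remains to bound the partial sums of the $I_bA_b^{(j)}$.

These terms are $\mathcal F_{b+2}$-measurable. After centering at their conditional means given $\mathcal F_b$, those with $b$ even and those with $b$ odd form two martingale difference sequences. For martingale differences $X_i$ and $1<u\le2$, the inequalities of Doob and of von Bahr and Esseen (1965) give
$$E\max_j\Big|\sum_{i\le j}X_i\Big|^u\le C_u\sum_iE|X_i|^u.\tag{13}$$
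Choose $\gamma'\in(1,\gamma)$ with $1/\gamma'-1/\gamma\le\eta/2$. By (9),
$$h^{-1}ED_b^{\gamma'}\le Ch^{-1}(\omega h^{1/\gamma})^{\gamma'}\le C(\omega n^{\eta/2})^{\gamma'}.\tag{14}$$

*The first sum.* Since $T_\lambda$ is Lipschitz, $I_b|A_b^{(1)}|\le CI_bD_b^2/s_b$. As $\gamma'/2<1$, (12) and (14) give
$$E\Big(\sum_bI_b|A_b^{(1)}|\Big)^{\gamma'/2}\le C\,E\sum_bI_bs_b^{-\gamma'/2}D_b^{\gamma'}\le C(\omega n^{\eta/2})^{\gamma'} .$$
This sum is therefore $O_P(n^\eta\omega^2)$.

*The second sum.* The terms have conditional mean zero, and (11) gives $I_b|A_b^{(2)}|\le CI_b\theta D_b/s_b$. By (12)–(14), the maximal partial sum has $\gamma'$-th moment at most $C\theta(\omega n^{\eta/2})^{\gamma'}$. Since $\theta\le1$, it is $O_P(n^{\eta/2}\omega\theta^{1/\gamma})$. By (8) and $\delta/h\le n\delta^3$,
$$\omega\theta^{1/\gamma}\le C\delta+n^\eta\omega(n\delta^3)^{1/\gamma}.$$

*The third sum.* By Lemma 2, (11) and (12), the absolute conditional means have expected total at most $C\lambda h\log n\le C\lambda$. On $I_b=1$, (9) and (11) give
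$$E(L_b^2\wedge\lambda^2\mid\mathcal F_b)\le Ch\,\omega^\gamma s_b^\gamma\lambda^{2-\gamma}.$$
Using Lemma 2 again, together with $s_b\ge1/n$,
$$\sum_bE\,I_b(A_b^{(3)})^2\le C\omega^\gamma\lambda^{2-\gamma}\,h\,E\sum_bI_bs_b^{\gamma-2}+C\lambda^2\le C(\omega^\gamma\lambda^{2-\gamma}+\lambda^2).$$
The last step uses (12) with $u=2-\gamma<1$. By (13), the maximal partial sum is $O_P\big(n^\eta(\delta+\omega^{\gamma/2}\delta^{1-\gamma/2})\big)$.

Collecting the three bounds,
$$\Xi:=\max_{b<B}|\hat z_b-z_b|=O_P(n^{3\eta/2}\mathcal E_n).\tag{15}$$

*The estimate of $f$.* Write $S_{bk+i}=z_b+t_i+\tilde e_i$ for $i\le k$. Then $\sum_i\tilde e_i=0$ and $|\tilde e_i|\le2D^*$. Since $f'(z_b+t_i)=f'(z_b)+O(h)$, Taylor's formula gives
$$k^{-1}\sum_{i\le k}f(S_{bk+i})=\mathcal Af(z_b)+O\big(hD^*+(D^*)^2\big).$$
So the criterion (7) at $g=f$ is at most $C\Xi+O_P(\delta\sqrt{\log n}+\omega^2)$. A bound of the same form then holds for
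$$\mathcal R=\max_{b<B}|\mathcal Aw(z_b)|,\qquad w=\hat f-f .$$

Let $\|\cdot\|$ be the supremum norm on $[-h,1+h]$, and let $\ell=C(h+D^*)$. With high probability, each point of this interval is, for some $b<B$, within $\ell$ of all the points $z_b+t_i$. Near the right endpoint this follows from $S_{(B+1)k}>1$. Hence $\|w\|\le\mathcal R+\ell\|w'\|$.

Since $\|w\|_{C^\alpha}\le2M$, the usual interpolation inequality gives $\|w'\|\le C_1(\|w\|/t+t^{\alpha-1})$ for $0<t\le1$. Taking $t=2C_1\ell$ yields $\|w\|\le2\mathcal R+C\ell^\alpha$. As $\ell^\alpha=O_P(\delta+\omega^2)$,
$$\|\hat f-f\|_\infty\le C\Xi+O_P\big(\delta\sqrt{\log n}+\omega^2\big).\tag{16}$$
Condition (4) was not used in deriving (16). Together, (15) and (16) prove the first assertion.

If $\alpha>(\gamma-1)/(2-\gamma)$, then $d>1-1/\gamma$. Since also $d>1/3$, each term of $\mathcal E_n$ is smaller than $\omega$ by a power of $n$.

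Finally, let $\gamma\ge6/5$. The larger of the first two terms of $\mathcal E_n$ is $n^{-r/2}$. The second term equals $\omega n^{-u}$, where
$$u=\Big(d-1+\frac1\gamma\Big)\Big(1-\frac\gamma2\Big)\le\frac{(2-\gamma)^2}{2\gamma(\gamma+2)}\le\frac1{10\gamma}.$$
The last two terms are $\omega n^{-(3d-1)/\gamma}$ and $\omega n^{-(\gamma-1)/\gamma}$. They are smaller than the second, because $3d-1\ge1/8$ and $\gamma-1\ge1/5$. ∎

### 5.3 A coupling of designs

The lower bounds compare $f$ with a warped copy of itself. The warp is undone by slightly changing the lengths of gaps of one particular size.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $[1/8,7/8]$ and equals one on $[1/4,3/4]$. For small $\rho>0$, let
$$\kappa(x)=x+\rho\phi(x),\qquad f^*=f\circ\kappa^{-1}.$$

**Lemma 4** *Let $\tau=\tau_n$ and $\nu=(\omega/\tau)^\gamma$ satisfy $n\tau\to\infty$, $\nu\to\infty$ and $\nu\omega^2\le1$. Let $\rho=o(\tau\sqrt\nu)$. Some of the sample points can be marked, independently of $f$ and the noise, so that the following statements hold. In them, $0$ counts as marked and $R(x)$ is the last marked point not exceeding $x$.*

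*(a) The marked points cut $[0,1]$ into $O_P(\nu)$ pieces. Their lengths $\ell_j$ satisfy $\sum_j\ell_j^2=O_P(1/\nu)$, and*
$$\sum_{i\le N}(S_i-R(S_i))^2=O_P(n/\nu^2).$$

*(b) Uniformly in $f$, the law of the data under $f^*$ is within $o(1)$ in total variation of the law of*
$$\big(f(S_i)+v(S_i)+\sigma\varepsilon_i\big)_{i\le N},\qquad v(x)=f\big(\kappa^{-1}(x+\rho\phi(R(x)))\big)-f(x).$$

*(c) Let $F=\|f\|_{C^\alpha}$. Then $|v(x)|\le CF\rho\,(x-R(x))$. On each piece, $v$ agrees with a function of $C^{\alpha-1}$ norm at most $CF\rho$.*

*Proof:* Fix a density $g$ supported in $[1,2]$ with $\sqrt g\in C^1(\mathbb R)$, and let $g_\tau=\tau^{-1}g(\cdot/\tau)$. By (H), the law of $\xi_1/n$ can be written as $(1-\pi)\mu_0+\pi g_\tau$, where $\mu_0$ is a probability law and
$$\pi=c(n\tau)^{-\gamma}=c\nu/n .$$
Among the first $2n$ gaps, mark those drawn from $g_\tau$, together with their right endpoints. Let their indices be $i_1<\dots<i_m$, and put $i_0=0$ and $i_{m+1}=2n+1$. Write $R_j=S_{i_j}$ and $l_j=(i_j-i_{j-1})/n$. Let $A_j$ be the sum of the unmarked gaps with indices between $i_{j-1}$ and $i_j$.

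(a) Clearly $m=O_P(\nu)$. Each $nl_j$ is dominated by a geometric variable with mean $1/\pi$, so $E\sum_jl_j^u\le C\nu^{1-u}$ for $u=1,2,3$.

Except with probability $Ct^{-\gamma}$, truncating the gaps at $t\omega$ changes none of them. A truncated unmarked gap has mean at most $2/n$ and second moment at most $C_t\omega^2/n$. Given the marked indices, the truncated $A_j$ thus has second moment at most $C_t(l_j^2+l_j\omega^2)$. Since $\omega^2\le1/\nu$ and $\nu\tau=(n\tau)^{1-\gamma}\le1$,
$$\sum_{j\le m+1}(A_j+2\tau)^2=O_P(1/\nu),\qquad\sum_{j\le m+1}l_jA_j^2=O_P(1/\nu^2).\tag{17}$$
With high probability $S_{2n}>1$, and then $\ell_j\le A_j+2\tau$. Also $S_i-R(S_i)\le A_j$ for $i_{j-1}\le i<i_j$. This proves (a).

(b) For $i\le2n$, set $S_i'=S_i+\rho\phi(R(S_i))$. Condition on the marked indices and the unmarked gaps. The marked gaps $V_j$ are then iid with density $g_\tau$. In $S'$ the unmarked gaps are unchanged, and $V_j$ becomes $V_j'=\Phi_j(V_j)$, where
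$$\Phi_j(t)=t+\rho\big[\phi(R_{j-1}+A_j+t)-\phi(R_{j-1})\big].$$
Each $\Phi_j$ is an increasing diffeomorphism, so $V_1',\dots,V_{j-1}'$ determine $V_1,\dots,V_{j-1}$. Moreover $|\Phi_j'-1|\le C\rho$, and $|\Phi_j(t)-t|\le C\rho(A_j+2\tau)$ on $[0,3\tau]$.

The squared Hellinger distance between $g_\tau$ and the conditional law of $V_j'$ given its predecessors is therefore
$$\int\Big(\sqrt{g_\tau(\Phi_j(t))\Phi_j'(t)}-\sqrt{g_\tau(t)}\Big)^2dt\le C\rho^2(A_j+2\tau)^2/\tau^2 .$$
Indeed, the bound is trivial unless $\rho(A_j+2\tau)/\tau$ is small. In that case the integrand is supported in $[0,3\tau]$, and the mean value theorem applies.

This bound does not depend on the predecessors. Integrating out the coordinates in reverse order shows that the squared Hellinger distance between the joint laws is at most the sum of the bounds. By (17), that sum is $O_P(\rho^2/(\tau^2\nu))=o_P(1)$. Hence the laws of $S$ and $S'$ are within $o(1)$ in total variation.

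With high probability, $S_{2n}>1$ and $\max_j(A_j+2\tau)<1/16$. On this event, $S_i'=S_i$ if $S_i>15/16$, and $S_i'\le1$ otherwise. The two designs then have the same number of points in $[0,1]$. Since $f^*(S_i')=f(S_i)+v(S_i)$, (b) follows.

(c) On the piece starting at $R_j$, let $u(x)=\kappa^{-1}(x+\rho\phi(R_j))-x$. Then $u(R_j)=0$, and $u$ and each of its derivatives are $O(\rho)$. Both claims follow from
$$v(x)=u(x)\int_0^1f'(x+tu(x))\,dt .\qquad∎$$

**Lemma 5** *Let $(Y,V)$ be jointly Gaussian vectors of equal dimension, with $\Sigma=\operatorname{Cov}Y$ invertible, and let $e^2=E\,V^\top\Sigma^{-1}V$. The total variation distance between the laws of $Y$ and $Y+V$ is at most $Ce$, for an absolute constant $C$.*

*Proof:* Assume without loss of generality that $\Sigma=I$ and that $e$ is small. The means differ by at most $e$. By Bessel's inequality, $\operatorname{Cov}(Y,V)$ has Frobenius norm at most $e$. Hence $\operatorname{Cov}(Y+V)-I$ has Frobenius norm at most $2e+e^2$. The Kullback–Leibler divergence between the two normal laws is then at most $Ce^2$, and Pinsker's inequality applies. ∎

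### 5.4 Theorem 2

The upper bound follows from Theorem 1, since $\eta$ may be arbitrarily small. Each term of (3) needs its own lower bound. Let $f_0$ be smooth and compactly supported, with $f_0(x)=x$ on $[-1,2]$, and assume $M\ge\|f_0\|_{C^\alpha}+1$. Any $f\in\Lambda^\alpha(M)$ with $f'\ge1/2$ on $[0,1]$ satisfies (4) with $K=2$.

*The first term.* This is the classical argument (Tsybakov (2009), Chapter 2). Let $t=n^{-1/(2\alpha+1)}$. Add to $f_0$ any subset of $\lfloor1/t\rfloor$ disjoint smooth bumps of width $t$ and height $t^\alpha/\log n$. The Varshamov–Gilbert bound supplies $e^{c/t}$ such functions, at mutual $L^2$ distances at least $ct^\alpha/\log n$.

Reveal the design. On the event $N\le2n$, the pairwise Kullback–Leibler divergences are at most $Cnt^{2\alpha}/\log^2n=o(1/t)$. By Fano's inequality, every estimator has, at one of these functions, squared error at least $cn^{-2\alpha/(2\alpha+1)}/\log^2n$ with probability tending to one.

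*The third term.* Take
$$f=f_0,\qquad \tau=n^{-\gamma/(\gamma+2)},\qquad \rho=\tau\sqrt\nu/\log n .$$
Then $\nu=n\tau^2=n^{(2-\gamma)/(\gamma+2)}$. Since $\gamma\ge6/5$, we have $\nu\le n^{1/4}$ and $\omega^2\le n^{-1/3}$, so Lemma 4 applies. By parts (a) and (c),
$$\sum_{i\le N}v(S_i)^2=O_P(n\rho^2/\nu^2)=o_P(1).$$
Given the design and the marks, $v$ is therefore a negligible shift of a Gaussian mean. By part (b), the laws of the data under $f$ and $f^*$ are within $o(1)$ in total variation.

Both functions belong to $\Lambda^\alpha(M)$ and have derivative at least $1/2$ on $[0,1]$. Also
$$\|f-f^*\|_2^2\ge c\rho^2=cn^{-(3\gamma-2)/(\gamma+2)}/\log^2n .$$
The two-point argument gives the required bound.

*The second term.* This term is strictly smaller than the other two only if $(\gamma-1)/(2-\gamma)<\alpha<\gamma/(2-\gamma)$, so assume these inequalities. Take
$$\tau=\delta=n^{-\alpha/(2\alpha+1)},\qquad\rho=\tau\sqrt\nu/\log^3n .$$
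Then $\nu$ is a positive power of $n$ and is smaller than in the preceding case, so Lemma 4 applies. By the definition of $h$ and (8),
$$\tau\asymp h^\alpha,\qquad n\asymp h^{-2\alpha-1},\qquad\nu h\le C.\tag{18}$$

The noise alone is no longer enough to hide $v$, so $f$ is made random. Let $\psi_{jl}$ be periodized, compactly supported orthonormal wavelets of class $C^q$ with $q$ vanishing moments (Daubechies (1992)). Choose $j_1$ with $2^{-j_1}\asymp h$, and let
$$f=f_0+W,\qquad W=\tau g_0+\frac1{\log^2n}\sum_{j=0}^{j_1-1}\sum_l2^{-j(\alpha+1/2)}g_{jl}\psi_{jl},$$
where the $g$'s are independent standard normal variables. Then
$$\|W\|_{C^\alpha}\le\tau|g_0|+C\max_{j,l}|g_{jl}|/\log n ,$$
which tends to zero in mean square. Hence $EF^2\le C$. With high probability, both $f$ and $f^*$ belong to $\Lambda^\alpha(M)$ and have derivative at least $1/2$ on $[0,1]$. On that event,
$$\int_0^1f=\frac12+\tau g_0,\qquad\int_0^1f^*=\int_0^1f-\rho\int_0^1f'\phi\le\frac12+\tau g_0-\frac\rho4 .$$
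Since $\tau=o(\rho)$, an estimator with $L^2$ error below $\rho/10$ would distinguish the two priors, by comparing $\int_0^1\hat f$ with $1/2-\rho/8$. Moreover $\rho^2=\omega^\gamma\tau^{2-\gamma}/\log^6n$, which has the required exponent. It thus suffices to show that the laws of the data under the two priors are within $o(1)$ in total variation.

Condition on the design and the marks. The vectors $Y=(f(S_i)+\sigma\varepsilon_i)_{i\le N}$ and $V=(v(S_i))_{i\le N}$ are jointly Gaussian, because $v$ is linear in $f$. By Lemmas 4(b) and 5, it is enough to show that the conditional expectation of $V^\top\Sigma^{-1}V$ is $o_P(1)$.

Write $\Sigma=GG^\top+\sigma^2I$, where $G$ maps the $g$'s to $(W(S_i))_{i\le N}$. Then
$$V^\top\Sigma^{-1}V=\min_u\big\{|u|^2+\sigma^{-2}|V-Gu|^2\big\}.$$
Let $\Pi v$ be the projection of $v$ onto the constants and the wavelets with $j<j_1$. Choosing $u$ to represent $\Pi v$ gives
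$$V^\top\Sigma^{-1}V\le\frac1{\tau^2}\Big(\int_0^1v\Big)^2+\log^4n\sum_{j<j_1}2^{j(2\alpha+1)}\sum_l\langle v,\psi_{jl}\rangle^2+\frac1{\sigma^2}\sum_{i\le N}(v-\Pi v)(S_i)^2 .\tag{19}$$
In the bounds below, the $O_P$ factors depend only on the design and the marks.

By Lemma 4, $|\int_0^1v|\le CF\rho\sum_i\ell_i^2$. The first term of (19) is therefore $F^2O_P(\rho^2/(\tau^2\nu^2))$.

For the second term, extend $v$ periodically, and call the endpoints of the pieces cuts. Put $t=2^{-j}$. If the support of a wavelet contains no cut, then Lemma 4(c) and the vanishing moments bound its coefficient by $CF\rho t^{\alpha-1/2}$. Otherwise, suppose the first cut in the support ends piece $i$. Then $|v|\le CF\rho(\ell_i+t)$ on the support, so the coefficient is at most $CF\rho t^{1/2}(\ell_i+t)$. Each cut meets boundedly many supports at each level. Hence
$$\sum_l\langle v,\psi_{jl}\rangle^2\le CF^2\rho^2\,\Theta(t),\qquad\Theta(t)=t^{2\alpha-2}+t\sum_i(\ell_i+t)^2 .$$
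By Lemma 4(a), $\Theta(t)\le O_P(1)\,(t^{2\alpha-2}+t/\nu+\nu t^3)$ simultaneously for all $t$. Summing geometric series,
$$\sum_{j\le j_1}2^{j(2\alpha+1)}\Theta(2^{-j})\le O_P(1)\,\frac{\nu h^{2\alpha-3}+1+\nu^2h^2}{h^{2\alpha}\nu}=O_P\Big(\frac1{\tau^2\nu}\Big),\tag{20}$$
where the last step uses (18) and $\alpha\ge2$. So the second term of (19) is $F^2O_P(1/\log^2n)$.

For the third term, view $\Pi$ as acting on periodic functions on $\mathbb R$. Its kernel is bounded by $C/h$, is supported within $Ch$ of the diagonal, and reproduces polynomials of degree less than $q$. At a point with no cut within $Ch$, this gives $|v-\Pi v|\le CF\rho h^{\alpha-1}$. At any other point it gives $|v-\Pi v|\le CF\rho(\ell_i+h)$, where the first such cut ends piece $i$.

Since the $\xi_i$ are positive, Chernoff's bound gives $P(\xi_1+\dots+\xi_s\le s/2)\le e^{-cs}$. Take $s=2k$ and a union bound over the starting index. With high probability, no interval of length $h$ in $[0,1]$ contains more than $2nh$ sample points. The third term of (19) is then at most $CF^2\rho^2n\Theta(h)$. By (18) and (20), this is $F^2O_P(1/\log^6n)$.

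All three terms are thus $F^2o_P(1)$. Since $F$ is independent of the design and $EF^2\le C$, the proof is complete. ∎

### 5.5 Theorem 3

If every $a_b$ is zero, then $\Xi\le D^*=O_P(\omega)$ with high probability. By (16),
$$\|\hat f-f\|_\infty=O_P(\omega+\delta\sqrt{\log n})$$
uniformly over $\Lambda^\alpha(M)$. Since $\gamma/(\gamma+2)>1-1/\gamma$, we have $(\omega\vee\delta)^2=n^{-r_0}$. This is the upper bound.

The classical lower bound is obtained as in Section 5.4, with $f_0$ replaced by zero.

For the other term of (2), fix a nonzero smooth $f\in\Lambda^\alpha(M)$ supported in $[2/5,3/5]$. For small $\eta>0$, take $\rho=\tau=\omega n^{-\eta}$. Then $\nu=n^{\gamma\eta}$, and Lemma 4 applies. Here $f^*=f(\cdot-\rho)$ belongs to $\Lambda^\alpha(M)$, and $\|f-f^*\|_2\ge c\rho$.

With high probability, every piece is shorter than $1/16$. On this event, if $x\in[1/3,2/3]$, then $\phi(R(x))=\phi(x)=1$, and so $v(x)=0$. For all other $x$, both terms in the definition of $v$ vanish. By Lemma 4(b), the laws of the data under $f$ and $f^*$ are within $o(1)$ in total variation. Since $\eta$ is arbitrary, the two-point argument completes the proof. ∎

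## References

Bull, A. D. (2014). Estimating time-changes in noisy Lévy models. *Ann. Statist.* **42** 2026–2057.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Statist. Plann. Inference* **116** 113–129.

Chicken, E. (n.d.). Nonparametric regression on random processes and designs. Manuscript, Florida State University.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* **119** 2249–2276.

Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* **42** 1029–1069.

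Kumar, A. (2015). Bandlimited spatial field sampling with mobile sensors in the absence of location information. arXiv:1509.03966.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Masuda, H. (2020). Optimal stable Ornstein–Uhlenbeck regression. arXiv:2006.04630.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. *Statist. Probab. Lett.* **52** 255–264.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

Wang, Y. (1995). Jump and sharp cusp detection by wavelets. *Biometrika* **82** 385–397.

Whitt, W. (2002). *Stochastic-Process Limits.* Springer, New York.
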